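\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Rec}{Rec}

\title{Redundancy of Recovery Regimes:\\ A Classification of the Divergences with an Exact Convex-Hull Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

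\begin{document}
\maketitle

\begin{abstract}
A recovery risk measure built from optimized certainty equivalents (OCEs) is a maximum of several recovery requirements, some of which may be implied by the others. Pl\"uckebaum and Weber showed that such universal redundancy is equivalent to a planar convex-hull condition if the regimes are generated by multiples of a Cressie--Read divergence of order $p\ge1$ and the probability space is atomless. We determine all divergence functions for which this equivalence holds on atomless spaces. The necessary and sufficient condition involves only two-point distributions and requires no smoothness. It is satisfied by every divergence function that is finite and not identically zero on $[1,\infty)$. Under a mild assumption at the minimum, it fails exactly when the domain is a bounded open interval and the function explodes at the two ends in a balanced way. We also show that atomlessness can be dropped for many divergences, including all those covered by the earlier theorem, which therefore extends to finite-scenario models. For Cressie--Read divergences the question is settled for every real order and every nontrivial probability space: the equivalence fails if and only if $p<0$ and the space is finite.
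\end{abstract}

\section{Introduction}

A recovery risk measure tests the assets of a firm against several fractions of its liabilities, with a separate risk criterion for each fraction \cite{MWW}. A fraction together with its criterion is called a recovery regime. A regime that is implied by the remaining ones at every asset--liability position is universally redundant and can be deleted. Whoever designs such a specification needs to know which of its requirements have any effect.

Pl\"uckebaum and Weber \cite{PW} study this question for criteria given by optimized certainty equivalents (OCEs). Suppose that regime $k$ has recovery level $r_k$ and is generated by $\theta_k\phi$, where $\phi$ is a fixed divergence function and $\theta_k>0$. They show that regime $j$ is universally redundant whenever the point $(\theta_j,1-r_j)$ dominates a convex combination of the other such points. Their main theorem, \cite[Theorem~3.2.7]{PW}, proves the converse under two assumptions: $\phi$ is a Cressie--Read function of order $p\ge1$, and the probability space is atomless. The first assumption excludes, for example, the Hellinger, Burg, Jensen--Shannon and total variation divergences. The second excludes the finite-scenario models used in portfolio optimization.

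Our main result is a necessary and sufficient condition on $\phi$ for the converse to hold on atomless spaces (Theorem~\ref{thm:main}). It applies to every divergence function in the class considered in \cite{PW}. The condition concerns the largest loss on a single event that one unit of capital can support, and asks that this quantity be nearly affine in $\theta$ over arbitrarily long multiplicative ranges. We then express the condition directly in terms of $\phi$. It holds whenever $\phi$ is finite and not identically zero on $[1,\infty)$, whatever its growth. Among functions that are regular at their minimum, the only exceptions are certain two-sided barriers (Theorem~\ref{thm:atomless}). On finite spaces we obtain a second classification, for regular functions that are finite on $(0,\infty)$, in which the behavior of $\phi$ at zero decides (Theorem~\ref{thm:finite}). In particular, the theorem of \cite{PW} holds for all $p\ge0$ on every nontrivial probability space, and this range of orders is sharp (Corollary~\ref{cor:CR}). We also compare Recovery OCEs with arbitrary level functions, and give a pointwise redundancy criterion that remains available when the planar one fails.

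Section~2 fixes the framework. Section~3 establishes the necessary and sufficient condition, and Section~4 derives the explicit classifications. The longer proofs are deferred to the appendix.

\subsection{Related Literature}

Recovery risk measures are due to Munari, Weber and Wilhelmy \cite{MWW}, and portfolio selection under Recovery AV@R is treated in \cite{MPW}. The closest work is \cite{PW}. We take from it the notion of universal redundancy, the hull condition and its sufficiency. We also follow it in proving necessity by separating points in the plane and testing with positions supported on a single event. The test positions in \cite{PW} use events of vanishing probability and rely on the explicit form of the power functions. Ours are obtained from the loss capacity introduced below. For deterministic liabilities, recovery risk measures have the form of the adjusted risk measures studied in \cite{BMW,ALS}.

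A second line of work concerns OCEs and divergences. The duality between them is due to Ben-Tal and Teboulle \cite{BT}. Reducing a question about divergences to two-point distributions is an established technique; see Harremo\"es and Vajda \cite{HV}. We use this idea to show that our condition is necessary. In our setting the reduction must also account for the sign constraint on the liability. The iteration argument in Lemma~\ref{lem:flat} is familiar from the theory of Matuszewska indices \cite[Chapter~2]{BGT}. The pointwise criterion in Proposition~\ref{prop:general} rests on a minimax argument over distributions of the kind used for robust OCEs in \cite{BDT,KSW}.

\section{Recovery OCEs with a Common Divergence}

This section recalls the two representations of an OCE and states the question to be answered.

\subsection{Optimized Certainty Equivalent Risk Measures}

Fix a probability space $(\Omega,\mathcal F,\PP)$ and put
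\[
\mathcal D:=\{Z\in L^1_+:\E[Z]=1\},\qquad
\Pi(\PP):=\{\PP(A):A\in\mathcal F\}\cap(0,1).
\]
The space is \emph{nontrivial} if $\Pi(\PP)\neq\emptyset$, and \emph{finite} if $\Omega$ is a union of finitely many atoms. If it is not finite, then $\inf\Pi(\PP)=0$. If it is atomless, then $\Pi(\PP)=(0,1)$.

As in \cite{PW}, let $\Phi$ be the class of closed convex functions $\phi:\R\to[0,\infty]$ with
\[
\dom\phi\subseteq[0,\infty),\qquad 1\in\operatorname{int}\dom\phi,\qquad\phi(1)=0 .
\]
The OCE risk measure with utility $u(x)=-\phi^*(-x)$ satisfies, for $X\in L^\infty$,
\begin{equation}\label{eq:oce}
\rho_\phi(X):=\inf_{m\in\R}\bigl\{m+\E[\phi^*(-X-m)]\bigr\}
=\sup_{Z\in\mathcal D}\bigl\{\E[-ZX]-\E[\phi(Z)]\bigr\};
\end{equation}
see \cite[Theorems~4.2 and~4.4]{BT} and \cite[Section~3.1]{PW}. When $\phi$ is fixed, we write $\rho_\theta:=\rho_{\theta\phi}$ for $\theta>0$. Note that $(\theta\phi)^*(w)=\theta\phi^*(w/\theta)$ and
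\begin{equation}\label{eq:scaling}
\rho_{\lambda\theta}(\lambda X)=\lambda\rho_\theta(X),\qquad\lambda>0 .
\end{equation}

\subsection{Recovery Regimes and the Hull Criterion}

A regime with recovery level $r\in[0,1]$ and scale $\theta>0$ is identified with the point $q=(\theta,s)$, where $s:=1-r$. Its risk is
\[
R_q(X,Y):=\rho_\theta(X+sY),\qquad (X,Y)\in L^\infty\times L^\infty_+ .
\]
Here $X$ is the net asset value and $Y$ the liability. Inequalities between such functionals are always understood on all of $L^\infty\times L^\infty_+$. The Recovery OCE of a finite specification $q_1,\dots,q_{l+1}$, $l\ge1$, is $\max_kR_{q_k}$ \cite[Proposition~2.3.1]{PW}.

\begin{definition}
Regime $j$ is \emph{universally redundant} if $R_{q_j}\le\max_{k\ne j}R_{q_k}$. The \emph{hull criterion is exact} for $\phi$ on $(\Omega,\mathcal F,\PP)$ if, for every finite specification and every $j$, universal redundancy of regime $j$ is equivalent to
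\begin{equation}\label{eq:hull}
q_j\in\conv\{q_k:k\ne j\}+\R^2_+ .
\end{equation}
\end{definition}

By \eqref{eq:oce}, the map $q\mapsto R_q(X,Y)$ is a supremum of affine functions with nonpositive slopes. It is therefore convex, lower semicontinuous and nonincreasing in each coordinate. In particular, \eqref{eq:hull} always implies universal redundancy, as shown in \cite[Proposition~3.2.4]{PW}. Only the converse is at issue.

\section{Exactness of the Hull Criterion}

We first introduce a scalar function that describes how a regime treats a loss on one event. We then show that this function decides whether the hull criterion is exact.

\subsection{Binary Divergences and Loss Capacity}

For $\pi\in(0,1)$, the binary divergence
\[
d_\pi(\eta):=\pi\,\phi\Bigl(\frac\eta\pi\Bigr)+(1-\pi)\,\phi\Bigl(\frac{1-\eta}{1-\pi}\Bigr)
\]
is closed and convex, vanishes at $\eta=\pi$, and is infinite outside $[0,1]$. Let $\PP(A)=\pi$. By Jensen's inequality, among densities with $\E[Z\one_A]=\eta$ the smallest penalty belongs to the one that is constant on $A$ and on $A^c$. Hence
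\begin{equation}\label{eq:binary}
\rho_\theta(-x\one_A)=\sup_{0\le\eta\le1}\{\eta x-\theta d_\pi(\eta)\},\qquad x\in\R .
\end{equation}

\begin{definition}
The \emph{loss capacity} at probability $\pi$ is
\begin{equation}\label{eq:kappa}
\kappa_\pi(\theta):=\min_{0<\eta\le1}\frac{1+\theta d_\pi(\eta)}{\eta},\qquad\theta>0 .
\end{equation}
\end{definition}

The minimum is attained, and all minimizers lie in $[\pi,1]$. The name comes from the following consequence of \eqref{eq:binary}:
\begin{equation}\label{eq:capacity}
\rho_\theta(-x\one_A)\le1\quad\Longleftrightarrow\quad x\le\kappa_\pi(\theta).
\end{equation}
The function $\kappa_\pi$ is positive, concave and nondecreasing, and we write $\kappa_\pi'$ for its right derivative. If $\eta$ is a minimizer at $\theta$, then $d_\pi(\eta)/\eta$ is a supergradient of $\kappa_\pi$ at $\theta$.

\begin{definition}
The function $\phi$ is \emph{flat over} $\Pi\subseteq(0,1)$ if for every $\Lambda>1$ there are $\pi\in\Pi$ and $\theta>0$ with
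\begin{equation}\label{eq:flat}
\kappa_\pi'(\Lambda\theta)>\tfrac12\,\kappa_\pi'(\theta).
\end{equation}
\end{definition}

Flatness can be tested without computing $\kappa_\pi$. If $\eta>\pi$, $0<d_\pi(\eta)<\infty$ and $w\in\partial d_\pi(\eta)$, we call
\[
(v,c):=\bigl(d_\pi(\eta)/\eta,\ \eta w-d_\pi(\eta)\bigr)
\]
a \emph{$\pi$-pair} at $\eta$. The subgradient inequality $d_\pi(\eta)\le(\eta-\pi)w$ gives
\begin{equation}\label{eq:cw}
0<\pi w\le c\le\eta w .
\end{equation}
We refer to $z_-:=(1-\eta)/(1-\pi)$ and $z_+:=\eta/\pi$ as the \emph{density values} of $(\pi,\eta)$. Any $0\le z_-<1<z_+$ arise in this way, with $\pi=(1-z_-)/(z_+-z_-)$ and $\eta=\pi z_+$. Since $1\in\operatorname{int}\dom\phi$, the sum rule for subdifferentials yields
\begin{equation}\label{eq:sumrule}
\partial d_\pi(\eta)=\{|w_-|+|w_+|:w_\pm\in\partial\phi(z_\pm)\},\qquad\eta>\pi .
\end{equation}

\begin{lemma}[Tests for flatness]\label{lem:flat}
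Let $\phi\in\Phi$ and $\Pi\subseteq(0,1)$.
\begin{enumerate}
\item[(i)] Replacing $\frac12$ in \eqref{eq:flat} by any fixed $\delta\in(0,1)$ gives an equivalent definition.
\item[(ii)] $\phi$ is flat over $\Pi$ if and only if there are $\pi_n\in\Pi$ and $\pi_n$-pairs $(v_n,c_n)$ and $(\hat v_n,\hat c_n)$ such that $\hat v_n/v_n$ is bounded and $\hat c_n/c_n\to\infty$.
\item[(iii)] If the right endpoint $\bar\eta$ of $\dom d_\pi$ satisfies $0<d_\pi(\bar\eta)<\infty$, then $\phi$ is flat over $\{\pi\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:flat}.
\end{proof}

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}[Classification of exactness]\label{thm:main}
Let $\phi\in\Phi$. On an atomless probability space, the hull criterion is exact for $\phi$ if and only if $\phi$ is flat over $(0,1)$. More precisely, the following statements hold on every probability space.
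\begin{enumerate}
\item[(i)] Suppose that $\phi$ is flat over $\Pi(\PP)$. Let $q_0$ be a regime, and let $Q\neq\emptyset$ be contained in a compact subset of $(0,\infty)\times[0,1]$. Then
\[
R_{q_0}\le\sup_{q\in Q}R_q\quad\Longleftrightarrow\quad q_0\in\overline{\conv}\,Q+\R^2_+ .
\]
In particular, the hull criterion is exact.
\item[(ii)] Suppose that $\phi$ is not flat over $(0,1)$, and choose $\Lambda>1$ with
\begin{equation}\label{eq:halving}
\kappa'_\pi(\Lambda\theta)\le\tfrac12\kappa'_\pi(\theta)\qquad\text{for all }\pi\in(0,1),\ \theta>0 .
\end{equation}
Put $N:=4\Lambda$ and $\eps:=1/(30N)$. In the specification
\begin{equation}\label{eq:three}
(r_1,\theta_1)=\bigl(\tfrac12,1\bigr),\qquad
(r_2,\theta_2)=\Bigl(\tfrac34,\frac{1+N-\eps^2}{2}\Bigr),\qquad
(r_3,\theta_3)=(1,N),
\end{equation}
regime $2$ violates \eqref{eq:hull} and is universally redundant.
\end{enumerate}
\end{theorem}

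\begin{proof}[Proof of (i)]
The implication from right to left follows from the convexity, lower semicontinuity and monotonicity of $q\mapsto R_q(X,Y)$.

Suppose that $q_0=(\theta_0,s_0)$ lies outside the closed convex set $\overline{\conv}\,Q+\R^2_+$. A strictly separating linear functional has nonnegative coefficients. Since $Q$ is bounded, a small perturbation makes both coefficients positive. Thus there are $\alpha,\Delta>0$ with
\begin{equation}\label{eq:sep}
\theta+\alpha s\ge\theta_0+\alpha s_0+\Delta,\qquad(\theta,s)\in Q .
\end{equation}
Let $0<\underline\theta<\overline\theta$ bound $\theta_0$ and all scales occurring in $Q$, and choose $\eps\in(0,1)$ with $\eps\overline\theta\le\Delta/2$. By Lemma~\ref{lem:flat}(i), applied with $\Lambda=\overline\theta/\underline\theta$, there are an event $A$ with $\pi:=\PP(A)\in(0,1)$ and a number $\lambda>0$ such that
\[
\kappa_\pi'(\lambda\overline\theta)>(1-\eps)v,\qquad v:=\kappa_\pi'(\lambda\underline\theta).
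\]
In particular $v>0$. On $[\underline\theta,\overline\theta]$, the function $k(\theta):=\kappa_\pi(\lambda\theta)/\lambda$ has right derivative between $(1-\eps)v$ and $v$. Hence
\begin{equation}\label{eq:affine}
k(\theta)\ge k(\theta_0)+v(\theta-\theta_0)-v\Delta/2,\qquad\theta\in[\underline\theta,\overline\theta].
\end{equation}
By \eqref{eq:scaling} and \eqref{eq:capacity}, $\rho_\theta(-x\one_A)\le1/\lambda$ holds if and only if $x\le k(\theta)$. Define
\[
x(s):=k(\theta_0)+\alpha v(s_0-s)+v\Delta/2,\qquad X:=-x(0)\one_A,\qquad Y:=\alpha v\one_A ,
\]
so that $X+sY=-x(s)\one_A$. We have $x(s_0)>k(\theta_0)$, whereas \eqref{eq:sep} and \eqref{eq:affine} give $x(s)\le k(\theta)$ for all $(\theta,s)\in Q$. Therefore
\[
R_{q_0}(X,Y)>1/\lambda\ge\sup_{q\in Q}R_q(X,Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof idea for (ii)]
Regime $2$ lies just below the midpoint of the other two. If it were the only active regime at some position, one density would be nearly optimal in the dual problems of both outer regimes. An averaging argument selects two states on which this near-optimality persists and on which the liability remains controlled. The corresponding loss capacity is then nearly affine on an interval $[\theta_*,N\theta_*]$, which contradicts \eqref{eq:halving}. The complete proof is in Appendix~\ref{app:main}.
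\end{proof}

Since part (i) allows infinitely many regimes, it also applies to general Recovery OCEs. For a nondecreasing level function $\gamma:[0,1]\to(0,\infty)$, put
\[
\Rec\rho_\gamma(X,Y):=\sup_{r\in[0,1]}\rho_{\gamma(r)}\bigl(X+(1-r)Y\bigr),
\]
and let $\breve\gamma$ be the lower semicontinuous convex envelope of $\gamma$.

\begin{corollary}[Comparison of level functions]
Suppose that $\phi$ is flat over $\Pi(\PP)$. Then $\Rec\rho_{\gamma_1}\le\Rec\rho_{\gamma_2}$ if and only if $\breve\gamma_1\ge\breve\gamma_2$. In particular, two level functions define the same Recovery OCE if and only if their convex envelopes agree.
\end{corollary}

\begin{proof}
Let $Q:=\{(\gamma_2(r),1-r):r\in[0,1]\}$. The convex function $\breve\gamma_2$ is minimal at $0$ and hence nondecreasing. Consequently, for $r\in[0,1]$, the point $(\theta,1-r)$ belongs to $\overline{\conv}\,Q+\R^2_+$ if and only if $\theta\ge\breve\gamma_2(r)$. By Theorem~\ref{thm:main}(i), $\Rec\rho_{\gamma_1}\le\Rec\rho_{\gamma_2}$ is equivalent to $\gamma_1\ge\breve\gamma_2$, and thus to $\breve\gamma_1\ge\breve\gamma_2$.
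\end{proof}

\subsection{Redundancy without Flatness}

When $\phi$ is not flat, universal redundancy can still be expressed by inequalities between real functions. The following criterion also allows each regime its own $\phi_k\in\Phi$, with risk $\rho_{\phi_k}(X+s_kY)$. Write
\[
F_k(m;x,y):=m+\phi_k^*(-x-s_ky-m).
\]

\begin{proposition}[Pointwise criterion]\label{prop:general}
On an atomless probability space, regime $j$ is universally redundant if and only if the following holds. For all real numbers $(m_k)_{k\ne j}$ there are $m_j\in\R$ and a probability vector $(\xi_k)_{k\neq j}$ such that
\begin{equation}\label{eq:pointwise}
F_j(m_j;x,y)\le\sum_{k\ne j}\xi_kF_k(m_k;x,y)
\end{equation}
at every $(x,y)\in\R\times\R_+$ where all $F_k(m_k;x,y)$, $k\ne j$, are finite.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\section{Explicit Classification of Divergence Functions}

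We now translate flatness into properties of $\phi$, first on atomless spaces and then on finite ones. Both results are then applied to the Cressie--Read family.

\subsection{Atomless Probability Spaces}

\begin{definition}
A function $\phi\in\Phi$ is \emph{regular} if $\phi(z)>0$ for $z\ne1$ and
\[
\limsup_{t\to0}\frac{\phi(1+2t)}{\phi(1+t)}<\infty .
\]
It is a \emph{barrier} if $\dom\phi$ is a bounded open interval. A barrier is \emph{balanced} if there is $C<\infty$ such that, for all $z,\hat z\in\dom\phi$, $w\in\partial\phi(z)$ and $\hat w\in\partial\phi(\hat z)$,
\begin{equation}\label{eq:balanced}
\phi(z)\ge1\ \text{ and }\ \phi(\hat z)\le2\phi(z)\quad\Longrightarrow\quad|\hat w|\le C|w| .
\end{equation}
\end{definition}

Regularity holds, for example, if $\phi''(1)$ exists and is positive, or if $\phi(z)=|z-1|$ near $1$. A barrier tends to infinity at both ends of its domain, because it is closed. In \eqref{eq:balanced}, the points $z$ and $\hat z$ may lie on opposite sides of $1$.

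\begin{theorem}[Exactness on atomless spaces]\label{thm:atomless}
Let the probability space be atomless and let $\phi\in\Phi$. The hull criterion is exact in each of the following cases:
\begin{enumerate}
\item[(i)] $\dom\phi$ contains one of its endpoints, and $\phi$ takes some value in $(0,\infty)$;
\item[(ii)] $\phi$ is finite and not identically zero on $[1,\infty)$;
\item[(iii)] $\phi$ is a barrier that is not balanced.
\end{enumerate}
If $\phi$ is regular, then the hull criterion is exact if and only if $\phi$ is not a balanced barrier.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:atomless}.
\end{proof}

\begin{remark}
The exceptional class contains smooth, strictly convex functions. Let $0\le a<1<b<\infty$ and $\mu,\nu>0$. On $(a,b)$, let $\phi$ be $(z-a)^{-\mu}+(b-z)^{-\nu}$ minus its tangent at $1$. Where $\phi$ takes a large value $t$, its slope has magnitude of order $t^{1+1/\mu}$ on the left and $t^{1+1/\nu}$ on the right. On atomless spaces, the hull criterion is therefore exact if and only if $\mu\ne\nu$.
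\end{remark}

\subsection{Finite-Scenario Models}

On a finite space all densities are uniformly bounded, so the growth of $\phi$ at infinity is irrelevant. A function $\phi\in\Phi$ that is finite on $(0,\infty)$ is said to have a \emph{doubling pole} if $\phi(0)=\infty$ and there is $C<\infty$ such that \eqref{eq:balanced} holds for all $z,\hat z\in(0,1)$.

\begin{theorem}[Exactness on finite spaces]\label{thm:finite}
Let $\phi\in\Phi$ be regular and finite on $(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\phi$ has no doubling pole, in particular if $\phi(0)<\infty$, then the hull criterion is exact on every nontrivial probability space.
\item[(ii)] If $\phi$ has a doubling pole, then the hull criterion is exact on no finite probability space.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

Part (i) covers the relative entropy and the Pearson, Hellinger, Jensen--Shannon and total variation divergences. For these, one fixed event with probability in $(0,1)$ suffices to detect every regime that is not universally redundant.

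\begin{remark}
The numerical study in \cite[Section~5.3]{PW} retains the entropic regimes
\[
(r,\theta)=(0.8,\tfrac1{21}),\qquad(0.9,\tfrac1{13}),\qquad(1,\tfrac18),
\]
none of which satisfies \eqref{eq:hull}. That study uses a finite scenario space, to which \cite[Theorem~3.2.7]{PW} does not apply. Theorem~\ref{thm:finite} shows that none of the three regimes is universally redundant there. For instance, if $\PP(A)=\frac12$, $X=-\one_A$ and $Y=\frac14$, the three risks are approximately $0.9170$, $0.9217$ and $0.9134$, so only the middle regime is active.
\end{remark}

\subsection{The Full Cressie--Read Family}

For $z>0$, the Cressie--Read functions \cite{CR} are
\[
\phi_p(z)=\frac{z^p-pz+p-1}{p(p-1)}\quad(p\ne0,1),\qquad
\phi_0(z)=z-1-\log z,\qquad\phi_1(z)=z\log z-z+1 .
\]
They are extended to $z=0$ by their limit and to $z<0$ by $+\infty$.

\begin{corollary}\label{cor:CR}
Let $p\in\R$ and let the probability space be nontrivial. The hull criterion is exact for $\phi_p$ if and only if $p\ge0$ or the space is not finite.
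\end{corollary}

\begin{proof}
Each $\phi_p$ is finite on $(0,\infty)$, and it is regular because $\phi_p''(1)=1$. For $p>0$ we have $\phi_p(0)=1/p<\infty$. For $p=0$, let $z\downarrow0$ and $\hat z=z^{3/2}$. Then $\phi_0(\hat z)/\phi_0(z)\to\frac32$ while $\phi_0'(\hat z)/\phi_0'(z)\to\infty$, so there is no doubling pole. Theorem~\ref{thm:finite}(i) thus applies for all $p\ge0$.

Let $p<0$. On $\{z\in(0,1):\phi_p(z)\ge1\}$, the ratio $|\phi_p'|/\phi_p^{1-1/p}$ is bounded and bounded away from zero. Hence $\phi_p$ has a doubling pole, and Theorem~\ref{thm:finite}(ii) applies on finite spaces. On any other space $\inf\Pi(\PP)=0$. Since $\phi_p(z)/z\to1/(1-p)$ as $z\to\infty$, Lemma~\ref{lem:linear} shows that $\phi_p$ is flat over $\Pi(\PP)$, and Theorem~\ref{thm:main}(i) gives exactness.
\end{proof}

Nontriviality cannot be omitted: on a trivial space, $R_q$ does not depend on $\theta$.

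\section{Conclusions}

On atomless spaces, the convex-hull description of universal redundancy holds exactly for the flat divergence functions. These include every function that is finite and not identically zero on $[1,\infty)$, and the only regular exceptions are the balanced barriers. For Cressie--Read divergences of order $p\ge0$ the description already holds with two scenarios, whereas for $p<0$ it holds precisely when the space is not finite.

Two questions remain open. When the hull criterion fails, we have no closed form for the redundancy region. On spaces with atoms, flatness over $\Pi(\PP)$ is sufficient for every $\phi\in\Phi$, but we have not shown that it is always necessary.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

\begin{proof}
(i) Suppose that $\kappa'_\pi(\Lambda\theta)\le\delta\kappa_\pi'(\theta)$ for all $\pi\in\Pi$ and $\theta>0$. Iteration gives $\kappa'_\pi(\Lambda^n\theta)\le\delta^n\kappa_\pi'(\theta)$. So if the condition fails for one $\delta\in(0,1)$, it fails for all.

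(ii) Let $(v,c)$ be a $\pi$-pair at $\eta$ with subgradient $w$. Then $c+d_\pi(t)\ge tw$ for all $t$, with equality at $t=\eta$. Thus $\eta$ is a minimizer in \eqref{eq:kappa} for $\theta=1/c$, and $v$ is a supergradient of $\kappa_\pi$ at $1/c$.

Suppose now that $\hat v_n\le Kv_n$ with $K\ge1$ and that $\hat c_n/c_n\to\infty$. Given $\Lambda>1$, take $n$ with $\Lambda/\hat c_n<1/c_n$. By concavity,
\[
\kappa_{\pi_n}'(\Lambda/\hat c_n)\ge v_n>\frac{\hat v_n}{2K}\ge\frac1{2K}\,\kappa'_{\pi_n}(1/\hat c_n).
\]
Flatness follows from (i).

Conversely, let $\phi$ be flat over $\Pi$. For $n\ge2$ choose $\pi$ and $\theta$ satisfying \eqref{eq:flat} with $\Lambda=n$. For $\tau\in\{2\theta,n\theta\}$, let $\eta_\tau$ be a minimizer in \eqref{eq:kappa} at $\tau$, and put $v_\tau:=d_\pi(\eta_\tau)/\eta_\tau$. Then
\[
0\le\tfrac12\kappa'_\pi(\theta)<\kappa_\pi'(n\theta)\le v_\tau\le\kappa'_\pi(\theta).
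\]
In particular $d_\pi(\eta_\tau)>0$, so $\eta_\tau>\pi$. With $w:=\kappa_\pi(\tau)/\tau$ we have $d_\pi(t)\ge tw-1/\tau$ for all $t$, with equality at $\eta_\tau$. Hence $(v_\tau,1/\tau)$ is a $\pi$-pair. Take $(\hat v_n,\hat c_n)$ from $\tau=2\theta$ and $(v_n,c_n)$ from $\tau=n\theta$. Then $\hat v_n/v_n\le2$ and $\hat c_n/c_n=n/2$.

(iii) Minimizers in \eqref{eq:kappa} lie in $[\pi,\bar\eta]$, so $\kappa_\pi'\le d_\pi(\bar\eta)/\pi$. Moreover $\kappa_\pi(0+)=1/\bar\eta<\kappa_\pi(1)$, so $\kappa_\pi$ is not constant. The monotone limit $\kappa'_\pi(0+)$ therefore lies in $(0,\infty)$. For every $\Lambda>1$, it follows that $\kappa_\pi'(\Lambda\theta)/\kappa_\pi'(\theta)\to1$ as $\theta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{app:main}

\begin{proof}
In \eqref{eq:three} we have $(s_1,s_2,s_3)=(\frac12,\frac14,0)$. A convex combination of $q_1$ and $q_3$ whose second coordinate is at most $\frac14$ has first coordinate at least $(1+N)/2>\theta_2$. So \eqref{eq:hull} fails for $j=2$.

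Suppose that regime $2$ is not universally redundant. After adding a constant to $X$, there is a position $(X,Y)$ for which $X_k:=X+s_kY$ satisfy
\[
\rho_{\theta_2}(X_2)>0>\max\{\rho_{\theta_1}(X_1),\rho_{\theta_3}(X_3)\}.
\]
Note that $X_2=(X_1+X_3)/2$ and $U:=(X_1-X_3)/(N-1)\ge0$.

\medskip\noindent\emph{Step 1: one density is nearly optimal for both outer regimes.}
By \eqref{eq:oce}, there is $Z\in\mathcal D$ with $D:=\E[\phi(Z)]<\infty$ and $\E[ZX_2]+\theta_2D<0$. Also by \eqref{eq:oce}, for $k\in\{1,3\}$ there is $m_k\in\R$ with
\[
m_k+\theta_k\E[\phi^*(W_k)]<0,\qquad W_k:=(-X_k-m_k)/\theta_k .
\]
The variables $\phi^*(W_k)$ are integrable, since $\phi^*(w)\ge w$. Put
\[
\Gamma_k:=\phi(Z)+\phi^*(W_k)-ZW_k\ge0,\qquad e_k:=\E[ZX_k]+\theta_kD .
\]
Then
\[
0\le\theta_k\E[\Gamma_k]=e_k+m_k+\theta_k\E[\phi^*(W_k)]<e_k,
\qquad
e_1+e_3<(1+N-2\theta_2)D=\eps^2D .
\]
Since $\theta_k\ge1$ and $N-1\ge1$, we obtain $D>0$ and
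\begin{equation}\label{eq:gaps}
\E[\Gamma_1+\Gamma_3]\le\eps^2D,\qquad
\E[ZU]=D+\frac{e_1-e_3}{N-1}\le(1+\eps^2)D .
\end{equation}
We also record the identity
\begin{equation}\label{eq:WU}
NW_3-W_1=(N-1)U+m_1-m_3 .
\end{equation}
After discarding a null set, all these variables are finite and all pointwise relations hold everywhere.

\medskip\noindent\emph{Step 2: selection of two states.}
Let
\[
H:=(1+2\eps)\phi(Z)-ZU-(\Gamma_1+\Gamma_3)/\eps .
\]
By \eqref{eq:gaps}, $\E[H]\ge(\eps-\eps^2)D>0$, while $H\le0$ on $\{Z=1\}$. Since $\E[(Z-1)^+]=\E[(1-Z)^+]>0$,
\[
\int_{\{Z>1\}}\int_{\{Z<1\}}\bigl[(1-Z(\omega'))H(\omega)+(Z(\omega)-1)H(\omega')\bigr]\,\PP(d\omega')\,\PP(d\omega)
=\E[(Z-1)^+]\,\E[H\one_{\{Z\ne1\}}]
\]
is positive. Fix $\omega,\omega'$ at which the integrand is positive, and let $(\pi,\eta)$ have density values $Z(\omega')<1<Z(\omega)$. The number $\pi$ need not belong to $\Pi(\PP)$, as \eqref{eq:halving} holds on all of $(0,1)$. By construction, $\pi H(\omega)+(1-\pi)H(\omega')>0$. With $\bar\Gamma_k:=\pi\Gamma_k(\omega)+(1-\pi)\Gamma_k(\omega')$, this reads
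\[
\eta U(\omega)+(1-\eta)U(\omega')+(\bar\Gamma_1+\bar\Gamma_3)/\eps<(1+2\eps)\,d_\pi(\eta).
\]
All terms on the left are nonnegative. Thus $v:=d_\pi(\eta)/\eta\in(0,\infty)$ and
\begin{equation}\label{eq:twostate}
U(\omega)\le(1+2\eps)v,\qquad\bar\Gamma_k\le2\eps\eta v .
\end{equation}

\medskip\noindent\emph{Step 3: bounds for the binary divergence.}
For $k\in\{1,3\}$ put
\[
w_k:=W_k(\omega)-W_k(\omega'),\qquad\sigma_k:=w_k-(1-2\eps)v .
\]
Let $t\in[0,1]$. Apply the Fenchel inequality to $\phi^*(W_k(\omega))$ at $t/\pi$, and to $\phi^*(W_k(\omega'))$ at $(1-t)/(1-\pi)$. This gives $\bar\Gamma_k\ge\eta v+(t-\eta)w_k-d_\pi(t)$. By \eqref{eq:twostate},
\begin{equation}\label{eq:sigma}
tw_k-d_\pi(t)\le\eta\sigma_k,\qquad t\in[0,1].
\end{equation}
The choice $t=\pi$ gives $(\eta-\pi)w_k\ge(1-2\eps)\eta v>0$, and then $\eta\sigma_k\ge\pi w_k>0$. Furthermore, \eqref{eq:WU}, \eqref{eq:twostate} and $U(\omega')\ge0$ imply $Nw_3-w_1\le(N-1)(1+2\eps)v$. Equivalently,
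\begin{equation}\label{eq:spread}
\sigma_1\ge N\sigma_3-4\eps(N-1)v .
\end{equation}

\medskip\noindent\emph{Step 4: the loss capacity is nearly affine.}
The function
\[
f(\sigma):=\min_{0<t\le1}\frac{\eta\sigma+d_\pi(t)}{t},\qquad\sigma>0,
\]
is concave and nondecreasing. The choice $t=\eta$ shows that $f(\sigma)-\sigma\le v$. By \eqref{eq:sigma}, $f(\sigma_k)\ge w_k$, that is,
\[
f(\sigma_k)-\sigma_k\ge(1-2\eps)v\ge\tfrac56v,\qquad k\in\{1,3\}.
\]
We claim that also $f(N\sigma_3)-N\sigma_3\ge\frac56v$. If $N\sigma_3\le\sigma_1$, this follows from concavity on $[\sigma_3,\sigma_1]$. Otherwise, monotonicity of $f$ and \eqref{eq:spread} give
\[
f(N\sigma_3)\ge f(\sigma_1)\ge\sigma_1+(1-2\eps)v\ge N\sigma_3+(1-4\eps N)v\ge N\sigma_3+\tfrac56v .
\]
By concavity, $\frac56v\le f(\sigma)-\sigma\le v$ on $[\sigma_3,N\sigma_3]$. Since $\kappa_\pi(\theta)=\theta f(1/(\eta\theta))$, we obtain, with $\theta_*:=1/(\eta N\sigma_3)$,
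\[
\frac1\eta+\frac56v\theta\le\kappa_\pi(\theta)\le\frac1\eta+v\theta,\qquad\theta\in[\theta_*,N\theta_*].
\]
Comparing derivatives with the chords over $[\theta_*,2\theta_*]$ and $[N\theta_*/2,N\theta_*]$ yields
\[
\kappa_\pi'(2\theta_*)\le\tfrac76v,\qquad\kappa'_\pi(N\theta_*/2)\ge\tfrac23v .
\]
As $N\theta_*/2=\Lambda\cdot2\theta_*$ and $\frac23>\frac7{12}$, this contradicts \eqref{eq:halving}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

We use the following theorem of the alternative \cite{FGH}. If finitely many real-valued convex functions on a nonempty convex set are nowhere simultaneously negative, then some convex combination of them is nonnegative on that set.

\begin{proof}
Assume the pointwise condition, and fix $(X,Y)$ and $\eps>0$. For $k\neq j$ choose $m_k$ with $\E[F_k(m_k;X,Y)]\le\rho_{\phi_k}(X+s_kY)+\eps$. These integrands are almost surely finite. Taking expectations in \eqref{eq:pointwise} gives $\rho_{\phi_j}(X+s_jY)\le\max_{k\ne j}\rho_{\phi_k}(X+s_kY)+\eps$. Hence regime $j$ is universally redundant.

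Conversely, assume universal redundancy and fix $(m_k)_{k\ne j}$. Let $G$ be the set of points $g=(x,y)$ at which \eqref{eq:pointwise} is required, and let $\Xi$ be the simplex of weights. For $g\in G$ put
\[
h_g(m,\xi):=F_j(m;g)-\sum_{k\ne j}\xi_kF_k(m_k;g),\qquad(m,\xi)\in\R\times\Xi .
\]
Each $h_g$ is closed and convex. It is finite for large $m$, because $\phi_j^*\le0$ on $(-\infty,0]$. The inequality $\phi_j^*(w)\ge zw-\phi_j(z)$, used at $z=1$ and at points of $\dom\phi_j$ on both sides of $1$, shows that $h_g$ is bounded below and has compact sublevel sets. By the finite intersection property, it suffices to solve the system $h_g<\eps$, $g\in G_0$, for every $\eps>0$ and every nonempty finite $G_0\subseteq G$.

Suppose that such a system has no solution. On the nonempty convex set where all $h_g$, $g\in G_0$, are finite, the theorem of the alternative gives $\sum_g\mu_gh_g\ge\eps$ for some probability vector $\mu$ on $G_0$. Since the $h_g$ are bounded below, we may mix $\mu$ with a little of the uniform distribution and assume that $\mu$ has full support and $\sum_g\mu_gh_g\ge\eps/2$. This inequality then holds on all of $\R\times\Xi$. By atomlessness, some $(X,Y)$ has law $\mu$. Taking for $\xi$ the $k$th unit vector and minimizing over $m$, we obtain
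\[
\rho_{\phi_j}(X+s_jY)\ge\E[F_k(m_k;X,Y)]+\eps/2>\rho_{\phi_k}(X+s_kY),\qquad k\ne j .
\]
This contradicts universal redundancy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:atomless}}\label{app:atomless}

Throughout this subsection, $0\le a<1<b\le\infty$ are the endpoints of $\dom\phi$. Recall that $\phi(z)/z$ is nondecreasing on $[1,\infty)$. We treat linear growth, superlinear growth and barriers in turn.

\begin{lemma}\label{lem:linear}
If $L:=\lim_{z\to\infty}\phi(z)/z\in(0,\infty)$, then $\phi$ is flat over every $\Pi\subseteq(0,1)$ with $\inf\Pi=0$.
\end{lemma}

\begin{proof}
Fix $\eta_0\in(0,1)$ with $\phi(1-\eta_0)<\infty$. For $\pi<\eta_0$ we have $d_\pi(\eta_0)\le L\eta_0+\phi(1-\eta_0)$, and so
\[
\kappa_\pi(1)\le C:=L+\frac{1+\phi(1-\eta_0)}{\eta_0}.
\]
Since $\kappa_\pi$ is positive and concave, $\kappa'_\pi(1)\le C$ and $\kappa_\pi(\Lambda)\le C\Lambda$ for $\Lambda>1$. Distinguishing $\eta\le\sqrt\pi$ from $\eta>\sqrt\pi$ in \eqref{eq:kappa} gives
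\[
\kappa_\pi(\theta)\ge\min\bigl\{\pi^{-1/2},\ \theta\sqrt\pi\,\phi(\pi^{-1/2})\bigr\}\longrightarrow L\theta\qquad(\pi\downarrow0).
\]
Given $\Lambda>1$, choose $\theta>\Lambda$ with $C\Lambda<L\theta/4$. Then choose $\pi\in\Pi$ with $\pi<\eta_0$ and $\kappa_\pi(\theta)\ge3L\theta/4$. We obtain
\[
\kappa_\pi'(\Lambda)\ge\frac{\kappa_\pi(\theta)-\kappa_\pi(\Lambda)}{\theta-\Lambda}>\frac L2\ge\frac L{2C}\,\kappa_\pi'(1).
\]
The constant $L/(2C)\in(0,1)$ does not depend on $\Lambda$, so Lemma~\ref{lem:flat}(i) applies.
\end{proof}

\begin{lemma}\label{lem:superlinear}
If $\dom\phi=(a,\infty)$ and $\phi(z)/z\to\infty$ as $z\to\infty$, then $\phi$ is flat over $(0,1)$.
\end{lemma}

\begin{proof}
For $n\ge0$ choose $y_n\in(a,1)$ and $z_n>1$ with $\phi(y_n)=2^n$ and $\phi(z_n)/z_n=2^n$. Then $y_n\downarrow a$ and $z_n\uparrow\infty$ strictly. For $n\ge1$ put
\[
e_n:=1-z_{n-1}/z_n\in(0,1),\qquad f_n:=y_{n-1}-y_n>0 .
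\]
We have $\sum f_n<\infty$. On the other hand $\sum e_n=\infty$, because $\prod(1-e_n)=0$. Hence $e_n/f_n\to\infty$ along a subsequence.

Fix $n\ge1$. Let $(\pi,\hat\eta)$ have density values $y_n$ and $z_n$, and put $\eta:=\pi z_{n-1}=(1-e_n)\hat\eta$. Both $\eta$ and $\hat\eta$ exceed $\pi$ and are interior points of $\dom d_\pi$. Take $\pi$-pairs $(v,c)$ and $(\hat v,\hat c)$ at these points, with subgradients $w$ and $\hat w$. We have
\[
\hat\eta=1-(1-\pi)y_n\ge\eta_0:=1-y_0>0,\qquad
d_\pi(\hat\eta)=(\hat\eta+1-\pi)2^n\le2^{n+1},\qquad v\ge2^{n-1}.
\]
Thus $\hat v/v\le4/\eta_0$. By convexity and \eqref{eq:sumrule},
\[
w\le\frac{d_\pi(\hat\eta)}{\hat\eta-\eta}\le\frac{2^{n+1}}{\hat\eta e_n},\qquad
\hat w\ge\frac{\phi(y_n)-\phi(y_{n-1})}{f_n}=\frac{2^{n-1}}{f_n}.
\]
Consequently $c\le2^{n+1}/e_n$ and $\hat c\ge\eta_02^{n-1}/f_n-2^{n+1}$, so that
\[
\frac{\hat c}{c}\ge\frac{\eta_0e_n}{4f_n}-1 .
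\]
This tends to infinity along the subsequence, and Lemma~\ref{lem:flat}(ii) applies.
\end{proof}

\begin{lemma}\label{lem:unbalanced}
A barrier that is not balanced is flat over $(0,1)$.
\end{lemma}

\begin{proof}
There are points $z_n,\hat z_n$ and subgradients $g_n\in\partial\phi(z_n)$, $\hat g_n\in\partial\phi(\hat z_n)$ with
\[
t_n:=\phi(z_n)\ge1,\qquad\phi(\hat z_n)\le2t_n,\qquad|\hat g_n|/|g_n|\to\infty .
\]
Put $\pi_0:=b^{-1}\inf\{|z-1|:\phi(z)\ge1\}>0$, and fix $n$. Let $(\pi,\hat\eta)$ have as density values the two solutions of $\phi(z)=3t_n$. Then $\pi$ and $1-\pi$ are at least $\pi_0$, and $d_\pi(\hat\eta)=3t_n$. The point $\hat z_n$ lies strictly between the two density values. By \eqref{eq:sumrule}, every $\hat w\in\partial d_\pi(\hat\eta)$ therefore satisfies $\hat w\ge|\hat g_n|$.

Let $\tilde z$ be the point between $1$ and $z_n$ with $\phi(\tilde z)=t_n/2$. By convexity, $|z_n-\tilde z|\ge t_n/(2|g_n|)$. As $\eta$ decreases from $\hat\eta$ to $\pi$, both density values move to $1$ at speed at most $1/\pi_0$. Stop at the $\eta$ for which the value on the side of $z_n$ equals $\tilde z$. That value has passed through $z_n$, so
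\[
\hat\eta-\eta\ge\frac{\pi_0t_n}{2|g_n|},\qquad d_\pi(\eta)\ge\frac{\pi_0t_n}2 .
\]
Every $w\in\partial d_\pi(\eta)$ satisfies $w\le3t_n/(\hat\eta-\eta)\le6|g_n|/\pi_0$. For $\pi$-pairs at $\eta$ and $\hat\eta$, these bounds and \eqref{eq:cw} give
\[
\frac{\hat v}{v}\le\frac6{\pi_0},\qquad
\frac{\hat c}{c}\ge\frac{\pi\hat w}{w}\ge\frac{\pi_0^2|\hat g_n|}{6|g_n|}.
\]
Lemma~\ref{lem:flat}(ii) completes the proof.
\end{proof}

\begin{lemma}\label{lem:balanced}
A regular balanced barrier is not flat over $(0,1)$.
\end{lemma}

\begin{proof}
For $z\in(a,b)\setminus\{1\}$ put $\psi(z):=\phi(z)/|z-1|$. We first show that for every $K>0$ there is $C(K)<\infty$ such that
\begin{equation}\label{eq:psi}
\psi(\hat z)\le K\psi(z),\quad g\in\partial\phi(z),\quad\hat g\in\partial\phi(\hat z)\quad\Longrightarrow\quad|\hat g|\le C(K)|g| .
\end{equation}
Convexity gives $|g|\ge\psi(z)$, and the premise of \eqref{eq:psi} gives $\phi(\hat z)\le bK\psi(z)$.

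Suppose that $\phi(z)\le1$. Since $\phi$ is Lipschitz on $\{\phi\le1\}$, the function $\psi$ is bounded there. So $\hat z$ lies in a compact subinterval of $(a,b)$ that depends only on $K$. On this interval $|\hat g|\le C'\psi(\hat z)$ for some constant $C'$. Indeed, for $\hat z=1+t$ near $1$ this follows from $|\hat g|\le\phi(1+2t)/|t|$ and regularity. Away from $1$, the subgradients are bounded and $\psi$ is bounded away from zero. Hence $|\hat g|\le C'K|g|$.

Suppose that $\phi(z)>1$. Then $|z-1|$ is bounded away from zero, so $\phi(\hat z)\le2^n\phi(z)$ for an integer $n\ge1$ depending only on $K$. Apply \eqref{eq:balanced} $n$ times, through points at which $\phi$ equals $2^i\phi(z)$. This gives $|\hat g|\le C^n|g|$ and proves \eqref{eq:psi}.

Now let $(v,c)$ and $(\hat v,\hat c)$ be $\pi$-pairs at $\eta$ and $\hat\eta$, with subgradients $w$ and $\hat w$, and suppose that $\hat v\le Kv$. Since $\pi<\eta$ and $\hat\eta<b\pi$, we have $d_\pi(\hat\eta)\le bKd_\pi(\eta)$. Also, \eqref{eq:cw} gives $\hat c/c\le b\hat w/w$. If $\hat\eta<\eta$, then $\hat w\le w$. If $\hat\eta\ge\eta$, let $z_\pm$ and $\hat z_\pm$ be the respective density values. The identity
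\[
d_\pi(\eta)=(\eta-\pi)\bigl(\psi(z_-)+\psi(z_+)\bigr)
\]
and its analogue at $\hat\eta$ show that $\psi(\hat z_\pm)\le2bK\max\{\psi(z_-),\psi(z_+)\}$. Then \eqref{eq:sumrule} and \eqref{eq:psi} give $\hat w\le2C(2bK)\,w$. In both cases $\hat c/c$ is bounded by a constant that depends only on $K$ and $\phi$. By Lemma~\ref{lem:flat}(ii), $\phi$ is not flat.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:atomless}]
By Theorem~\ref{thm:main}, it suffices to decide flatness over $(0,1)$.

In case (i), choose $z_-<1<z_+$ in $\dom\phi$ such that one of them is an endpoint and $\phi(z_-)+\phi(z_+)>0$. This is possible: if $\phi$ vanishes at the given endpoint, then it vanishes between that endpoint and $1$, and so it takes a finite positive value on the other side of $1$. Let $(\pi,\bar\eta)$ have these density values. Then $\bar\eta$ is the right endpoint of $\dom d_\pi$, and Lemma~\ref{lem:flat}(iii) applies.

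In case (ii), we may assume by (i) that $\dom\phi=(a,\infty)$. The limit of $\phi(z)/z$ at infinity is positive, so Lemma~\ref{lem:linear} or Lemma~\ref{lem:superlinear} applies. Case (iii) is Lemma~\ref{lem:unbalanced}.

Finally, a regular function that is not a balanced barrier falls under (i), (ii) or (iii). A regular balanced barrier is not flat, by Lemma~\ref{lem:balanced}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\begin{proof}
(i) Fix $\pi\in\Pi(\PP)$. By Theorem~\ref{thm:main}(i), it suffices to show flatness over $\{\pi\}$. If $\phi(0)<\infty$, then $0<d_\pi(1)<\infty$ and Lemma~\ref{lem:flat}(iii) applies.

Otherwise there are $z_n,\hat z_n\in(0,1)$, with subgradients $g_n,\hat g_n$, such that
\[
t_n:=\phi(z_n)\ge1,\qquad\phi(\hat z_n)\le2t_n,\qquad|\hat g_n|/|g_n|\to\infty .
\]
Note that $|g_n|\ge t_n/(1-z_n)\ge1$. Let $M$ bound $\phi$ and the absolute values of its subgradients on $[1,1/\pi]$. Take $\pi$-pairs at $\eta:=1-(1-\pi)z_n$ and $\hat\eta:=1-(1-\pi)\hat z_n$, with subgradients $w$ and $\hat w$. Then
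\[
d_\pi(\eta)\ge(1-\pi)t_n,\qquad d_\pi(\hat\eta)\le(M+2)t_n,\qquad
w\le(M+1)|g_n|,\qquad\hat w\ge|\hat g_n| .
\]
Hence
\[
\frac{\hat v}v\le\frac{M+2}{\pi(1-\pi)},\qquad
\frac{\hat c}c\ge\frac{\pi|\hat g_n|}{(M+1)|g_n|},
\]
and Lemma~\ref{lem:flat}(ii) applies.

(ii) On a finite space, choose $B\ge2$ with $Z\le B$ for all $Z\in\mathcal D$. We add a mirror image of the pole beyond $B$ by setting
\[
\tilde\phi(z):=\phi(z)+\phi\bigl(\min\{1,B+1-z\}\bigr).
\]
The function $y\mapsto\phi(\min\{1,y\})$ is closed and convex. So $\tilde\phi\in\Phi$ is a regular barrier with domain $(0,B+1)$. It agrees with $\phi$ on $[0,B]$. By \eqref{eq:oce}, $\theta\phi$ and $\theta\tilde\phi$ generate the same risk measure on the given space for every $\theta>0$. In view of Lemma~\ref{lem:balanced} and Theorem~\ref{thm:main}(ii), it remains to check that $\tilde\phi$ is balanced.

Let $M\ge1$ bound $\phi$ and the absolute values of its subgradients on $[1,B+1]$. If $2M<\tilde\phi(z)<\infty$, then $z<1$ or $z>B$. Put $z^\circ:=z$ in the first case and $z^\circ:=B+1-z$ in the second. Then $z^\circ\in(0,1)$ and $\phi(z^\circ)>M$, so all subgradients of $\phi$ at $z^\circ$ exceed $M$ in absolute value. It follows that for every $g\in\partial\tilde\phi(z)$ there is $g^\circ\in\partial\phi(z^\circ)$ with
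\[
\phi(z^\circ)\le\tilde\phi(z)\le2\phi(z^\circ),\qquad|g^\circ|\le|g|\le2|g^\circ| .
\]
Now let $z,\hat z\in(0,B+1)$ satisfy $\tilde\phi(z)\ge1$ and $\tilde\phi(\hat z)\le2\tilde\phi(z)$, and let $g,\hat g$ be subgradients of $\tilde\phi$ at these points. If both values of $\tilde\phi$ exceed $2M$, then $\phi(\hat z^\circ)\le4\phi(z^\circ)$. Two applications of \eqref{eq:balanced} to $\phi$ on $(0,1)$ then give $|\hat g|\le2C^2|g|$. Otherwise $\tilde\phi(\hat z)\le4M$, so $|\hat g|$ is bounded by a constant, while $|g|\ge\tilde\phi(z)/|z-1|\ge1/B$. Thus $\tilde\phi$ is balanced.
\end{proof}

\end{document}
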